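\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\disc}{\mathsf{disc}}
\newcommand{\kde}{\textsc{kde}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\title{Optimal Coresets of Sinc Kernel Density Estimates\\ Beyond Positive Definiteness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal coreset size for kernel density estimates in $\R^d$ under the sinc kernel, which is positive definite only when $d\le 3$.
For every fixed $d\ge 3$ the size is
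$\Theta\big((\sqrt{\log(1/\eps)}/\eps)^{2(d-1)/(d+1)}\big)$, and the lower bound holds even if the coreset carries arbitrary real weights.
The size is $\Theta(1/\eps)$ for $d\le2$, and its worst case over all dimensions is $\Theta(1/\eps^2)$.
Thus near-linear coresets disappear exactly when positive definiteness does.
In the last dimension where they exist, the $\sqrt{\log(1/\eps)}$ factor in the upper bound of Phillips and Tai is necessary.
We prove equally tight bounds for all decaying Bessel kernels.
The lower bound rests on a short inequality for convex bodies that are cut out by many weakly correlated slabs.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A kernel density estimate turns a data set into a function, by centering a copy of a kernel at each data point and averaging.
For a multiset $P\subset\R^d$ of $n$ points and a kernel $K$, this function is $\kde_P(x)=\frac1n\sum_{p\in P}K(x,p)$.
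Storing or evaluating it involves all of $P$, so one looks for a small $Q\subset P$ with
\[
\|\kde_P-\kde_Q\|_\infty=\sup_{x\in\R^d}|\kde_P(x)-\kde_Q(x)|\le\eps .
\]
Such a $Q$ is an \emph{$\eps$-KDE coreset}.
We write $N_K(d,\eps)$ for the size of the smallest one, in the worst case over $P$.

Phillips and Tai~\cite{PT20} proved that $N_K(d,\eps)=O(\sqrt{d\log(1/\eps)}/\eps)$ for every positive definite kernel that is Lipschitz and decays polynomially.
Their most unusual example is the \emph{sinc kernel}
\[
K(x,p)=\frac{\sin(\alpha\|x-p\|)}{\alpha\|x-p\|},
\]
which changes sign infinitely often and decays slowly.
Unlike their other examples it comes with a restriction, $d\le3$, because it is not positive definite in $\R^4$.
Yet the formula, its smoothness and its decay are the same in every dimension.
Does the restriction reflect only the proof, or do these estimates really become harder to compress in the fourth dimension, and by how much?
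We answer this up to constant factors.

\subsection{Background on Oscillating Kernels and Discrepancy}

\paragraph{Wave kernels.}
Rescaling the data changes the bandwidth, so we fix $\alpha=1$.
Let $K(x,p)=f(\|x-p\|)$, where $f$ is smooth and even and $f(0)=1$.
We call $K$ a \emph{wave kernel of order $\beta>0$} if, for $r\ge1$,
\begin{equation}\label{eq:wave}
f(r)=\re\big(a(r)e^{ir}\big),\qquad |a^{(j)}(r)|\le C_j\,r^{-\beta-j}\quad(j=0,1,2,\dots),
\end{equation}
and $|a(r)|\ge c\,r^{-\beta}$ for all large $r$.
In particular $|f(r)|+|f'(r)|\le C(1+r)^{-\beta}$.
The sinc kernel has $a(r)=-i/r$ and order $1$.
Two quantities will recur, the second only for $d\ge2$:
\[
\beta_d=\frac{d-1}{2},\qquad \tau=\frac12-\frac{\beta}{d-1}.
\]
Unless we say otherwise, the positive constants $c,C$ and those hidden in asymptotic notation may depend on $f$ and $d$, and $\eps$ is small in terms of them.

\paragraph{Positive definite kernels.}
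A kernel is \emph{positive definite} on $\R^d$ if all its Gram matrices $(K(x_i,x_j))_{i,j}$ are positive semidefinite.
The \emph{Bessel kernel} with parameter $\nu>-1/2$ is given by $f(r)=\Gamma(\nu+1)(2/r)^\nu J_\nu(r)$.
By the classical asymptotic expansion of $J_\nu$, it is a wave kernel of order $\beta=\nu+1/2$.
For $\beta=\beta_d$ it is the Fourier transform of the uniform measure on the unit sphere of $\R^d$~\cite{Sch38}.
For $\beta>\beta_d$ it is the transform of a positive multiple of $(1-\|\xi\|^2)_+^{\nu-d/2}$.
So it is positive definite when $\beta\ge\beta_d$, and it is well known not to be otherwise.
The case $\nu=1/2$ is the sinc kernel.

\paragraph{Discrepancy and halving.}
For a coloring $\chi:P\to\{-1,+1\}$ define
\[
\disc(P,\chi)=\max\Big\{\ \sup_{x\in\R^d}\Big|\sum_{p\in P}\chi(p)K(x,p)\Big|,\ \ \Big|\sum_{p\in P}\chi(p)\Big|\ \Big\},
\]
and let $\disc(n)=\sup_{|P|=n}\min_\chi\disc(P,\chi)$.
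The second term keeps the color classes balanced.
If $P_+$ is the positive class and $b=\sum_p\chi(p)$, then
\[
\kde_{P_+}(x)-\kde_P(x)=\frac{\sum_p\chi(p)K(x,p)-b\cdot\kde_P(x)}{n+b}.
\]
Suppose $\disc(n)\le D(n)=Cn^{s}\log^{t}(2n)$ with $0\le s<1$ and $t\ge0$.
For large $n$, passing to $P_+$ keeps between a third and two thirds of the points and costs error $O(D(n)/n)$.
If we repeat this until at most $k$ points remain, the errors grow geometrically and sum to $O(D(k)/k)$.
This is the usual halving argument~\cite{Phi13,PT20}.

\subsection{Known Results on KDE Coresets}

Table~\ref{tbl:known} lists the most relevant upper bounds and what they say about the sinc kernel.

\begin{table}[t]
\centering\small
\begin{tabular}{r c l c}
\hline
Paper & Coreset size & Restrictions & Covers sinc\\ \hline
Joshi et al.~\cite{JKPV11} & $1/\eps^2$ & bounded VC-dimension & no\\
Phillips~\cite{Phi13} & $(\sqrt{\log(1/\eps)}/\eps)^{2d/(d+2)}$ & Lipschitz, localized, $d\ge2$ & no\\
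Lopez-Paz et al.~\cite{LMST15} & $1/\eps^2$ & positive definite & $d\le3$\\
Phillips and Tai~\cite{PT20} & $\sqrt{\log(1/\eps)}/\eps$ & positive definite, Lipschitz, decaying & $d\le3$\\
Karnin and Liberty~\cite{KL19} & $1/\eps$ & analytic, bounded domain & no\\
Tai~\cite{Tai22} & $1/\eps$ & Gaussian & no\\
Bozzai and Rothvoss~\cite{BR23} & $\sqrt{\log\log(1/\eps)}/\eps$ & Laplace & no\\ \hline
\end{tabular}
\caption{Earlier upper bounds, with $d$ treated as a constant.}\label{tbl:known}
\end{table}

\paragraph{Sampling bounds.}
A sample of size $O(1/\eps^2)$ suffices when $K$ is positive definite~\cite{LMST15}, or when its super-level sets have bounded VC-dimension~\cite{JKPV11}.
For $d\ge4$ the sinc kernel has neither property.
Random colorings and a union bound over a grid give size $O(\eps^{-2}\log(1/\eps))$.
We know of no earlier bound for this case with an exponent below $2$.

\paragraph{Removing the logarithm.}
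Phillips and Tai conjectured that their bound improves to $O(\sqrt d/\eps)$, at least for kernels as well behaved as the Gaussian.
The logarithm has since been removed or reduced for analytic kernels on bounded domains~\cite{KL19}, for the Gaussian in fixed dimension~\cite{Tai22}, and for a class of decreasing positive definite kernels~\cite{BR23}.
These arguments need a bounded domain or fast decay, so they do not help with the sinc kernel.

\paragraph{Lower bounds.}
Widely separated points force size $\Omega(1/\eps)$ for every decaying kernel~\cite{Phi13}.
Widely separated simplices force $\Omega(\min\{\sqrt d/\eps,1/\eps^2\})$ for decaying radial kernels that are steep on some interval~\cite{PT20}, and this includes all wave kernels.
For fixed $d$, neither bound exceeds $1/\eps$ by more than a constant factor.

\subsection{Our Results}

Table~\ref{tbl:ours} gives the answer for the sinc kernel.
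The exponent of $1/\eps$ is $1$ up to dimension three, $6/5$ in dimension four and $4/3$ in dimension five, and it increases to $2$.

\begin{table}[h]
\centering
\begin{tabular}{r c c c}
\hline
$d$ & $N_K(d,\eps)$ & Upper & Lower\\ \hline
$1,2$ & $\Theta(1/\eps)$ & \textbf{new} & \cite{Phi13}\\
$3$ & $\Theta\big(\sqrt{\log(1/\eps)}/\eps\big)$ & \cite{PT20} & \textbf{new}\\
fixed, $\ge4$ & $\Theta\big((\sqrt{\log(1/\eps)}/\eps)^{2(d-1)/(d+1)}\big)$ & \textbf{new} & \textbf{new}\\
$\ge1/\eps^2$ & $\Theta(1/\eps^2)$ & \textbf{new} & \cite{PT20}\\ \hline
\end{tabular}
\caption{Optimal coreset sizes for the sinc kernel. The constants in the last row are absolute.}\label{tbl:ours}
\end{table}

More generally, every wave kernel of order $\beta<\beta_d$ has
\begin{equation}\label{eq:main}
N_K(d,\eps)=\Theta(M_\eps),\qquad\text{where}\qquad
M_\eps=\bigg(\frac{\sqrt{\log(1/\eps)}}{\eps}\bigg)^{\frac{2(d-1)}{d-1+2\beta}}.
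\end{equation}
The exponent here equals $1/(1-\tau)$.
The same formula holds at $\beta=\beta_d$ if $K$ is positive definite, and for $\beta>\beta_d$ the size is $\Theta(1/\eps)$.
The lower bound in \eqref{eq:main} allows arbitrary real weights, and it also bounds the number of bits in any other kind of summary.
When the dimension is unrestricted, the size is $\Theta(\eps^{-2/\min\{1,\beta\}})$.
Upper bounds are in Section~\ref{sec:upper} and lower bounds in Section~\ref{sec:lower}.

\paragraph{Our approach and context.}
The part of a wave kernel at distance about $R$ has amplitude $R^{-\beta}$, and its Fourier transform is concentrated within $1/R$ of the unit sphere.
A sum of such parts therefore has about $R^{d-1}$ degrees of freedom in a ball of radius $R$.
The hardest scale for $n$ points is the one where $R^{d-1}=n$, and there random signs give discrepancy about $R^{-\beta}\sqrt n=n^\tau$ at a typical query.
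The upper bound makes this precise by combining the $\gamma_2$ method of~\cite{PT20} with a dyadic estimate familiar from the study of Bochner--Riesz means~\cite{Ste93}.
To remove the logarithm when $\beta>\beta_d$ we use a balancing lemma from the recent work on the Koml\'os conjecture~\cite{GFL26,KL26}.

The same ball holds $R^d=nR$ well-separated queries, polynomially more than there are degrees of freedom.
The union bound over them costs $\sqrt{\log n}$, and our main task is to show that this cost is real.
Bounding discrepancy from below through volume goes back to Lov\'asz, Spencer and Vesztergombi~\cite{LSV86}, and a Gaussian version appears in recent work on Tusn\'ady's problem~\cite{Wen26}.
For independent random slabs, the extra $\sqrt{\log n}$ in the volume estimate is classical~\cite{Glu89}.
Our slabs are dictated by the kernel and are far from independent.
Lemma~\ref{lem:variance} shows that a bound on the third moment of their correlations is enough.
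Its proof combines Stein's characterization of the normal law with a Poincar\'e inequality, two tools that are also used together in~\cite{Cha09,CFP19}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Upper Bounds for Wave Kernel Coresets}\label{sec:upper}

We first split the kernel by scale.
Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$.
For $z\in\R^d$ and $r=\|z\|$, let
\[
F_1(z)=f(r)\psi(r),\qquad F_R(z)=f(r)\big(\psi(r/R)-\psi(2r/R)\big)\quad(R=2,4,8,\dots).
\]
Each $F_R$ is smooth and vanishes for $r\ge2R$. For every power of two $R_0$,
\begin{equation}\label{eq:tail}
K(x,p)=\sum_{R\le R_0}F_R(x-p)+O(R_0^{-\beta}).
\end{equation}
The pieces need not be positive definite, but each factors through a Hilbert space.

\begin{lemma}\label{lem:factor}
For each $R$ there are maps $u_R,v_R$ from $\R^d$ to a real Hilbert space with $F_R(x-p)=\ip{u_R(x)}{v_R(p)}$ and
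\[
\|v_R(p)\|=1,\qquad \|u_R(x)\|\le CR^{\beta_d-\beta},\qquad \|u_R(x)-u_R(x')\|\le CR^{\beta_d-\beta}\|x-x'\|.
\]
\end{lemma}

\begin{proof}
For a function $b$ of $r=\|z\|$, the Laplacian satisfies
\[
(\Delta+1)\big(be^{ir}\big)=\Big(b''+2ib'+\frac{d-1}{r}(b'+ib)\Big)e^{ir}.
\]
By \eqref{eq:wave}, each application of $\Delta+1$ to $F_R$ therefore gains a factor $1/R$, and $\|(\Delta+1)^jF_R\|_2\le C_jR^{d/2-\beta-j}$.
(For $R=1$ this is just smoothness.)
Put $h(\xi)=1+\big(R\,|1-\|\xi\|^2|\big)^{d+1}$.
Plancherel's theorem gives $\|h\widehat F_R\|_2\le CR^{d/2-\beta}$, and polar coordinates give $\int(1+\|\xi\|^2)^2h^{-2}\,d\xi\le C/R$.
By Cauchy--Schwarz,
\begin{equation}\label{eq:fourier}
\int(1+\|\xi\|^2)\,|\widehat F_R(\xi)|\,d\xi\le CR^{\beta_d-\beta}.
\end{equation}
The function $\widehat F_R$ is real, because $F_R$ is real and even.
Let $\pi_R$ be the probability measure with density proportional to $|\widehat F_R|$, and view the complex space $L^2(\pi_R)$ as a real Hilbert space. Set
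\[
v_R(p)=e^{i\ip p\xi},\qquad u_R(x)=(2\pi)^{-d}\|\widehat F_R\|_1\,\mathrm{sign}(\widehat F_R(\xi))\,e^{i\ip x\xi}.
\]
The identity is Fourier inversion, and both bounds on $u_R$ follow from \eqref{eq:fourier}.
\end{proof}

For a matrix $A$, let $\gamma_2(A)$ be the least value of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over all factorizations $A_{ij}=\ip{u_i}{v_j}$.
This is a norm.
If $A$ has $m\ge2$ rows, then some sign vector $\chi$ has $\|A\chi\|_\infty=O(\gamma_2(A)\sqrt{\log m})$~\cite{Ban98,MNT20}.

\begin{theorem}\label{thm:slow}
Let $K$ be a wave kernel of order $\beta<\beta_d$, or a positive definite wave kernel of order $\beta_d$.
Then $\disc(n)=O(n^\tau\sqrt{\log n})$.
\end{theorem}

\begin{proof}
We discretize as in~\cite{PT20}.
Queries farther than $Cn^{1/\beta}$ from $P$ have discrepancy at most $1$.
Since $f$ is Lipschitz, the others can be rounded to a grid of spacing $1/n$ at a cost of $O(1)$.
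So it suffices to color a matrix $A=(K(x,p))_{x,p}$ with $n^{O(1)}$ rows, together with one row of ones, which adds at most $1$ to $\gamma_2$.

If $K$ is positive definite then $\gamma_2(A)\le1$, which is the argument of~\cite{PT20}.
If $\beta<\beta_d$, use \eqref{eq:tail} with $R_0=\Theta(n^{1/(d-1)})$.
The matrix of remainders has rows of length $O(\sqrt n\,R_0^{-\beta})$, and this bounds its $\gamma_2$ norm.
By Lemma~\ref{lem:factor},
\[
\gamma_2(A)\le\sum_{R\le R_0}CR^{\beta_d-\beta}+C\sqrt n\,R_0^{-\beta}=O(n^\tau).\qedhere
\]
\end{proof}

When $\beta>\beta_d$, the bounds of Lemma~\ref{lem:factor} decay fast enough to absorb a union bound inside any one cube of side $R$.
We must avoid a further union bound over the cubes.
The next lemma does this.
It comes from the work of Guo, Fang and Lu~\cite{GFL26}, in the elementary form due to Karingula and Lovett~\cite{KL26}, whose argument we reproduce for completeness.
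Write $\mu+w$ for the translate of a measure $\mu$ by $w$, and $d_{TV}$ for total variation distance.

\begin{lemma}[\cite{GFL26,KL26}]\label{lem:shift}
Let $\mu$ be a probability measure with mean $\bar\mu$, concentrated on a Borel set $Z\subset\R^D$.
If $d_{TV}(\mu,\mu+6w_i)\le1/3$ for $i=1,\dots,n$, then there are signs with $\bar\mu+\sum_i\chi_iw_i\in\conv Z$.
\end{lemma}

\begin{proof}
We use induction on $n$, for all $D$ at once. The case $n=0$ is the fact that $\bar\mu\in\conv Z$.
Let $\mu_\pm=\mu\pm3w_n$ and $Z_\pm=Z\pm3w_n$.
Define a probability measure $\mu'$ on $\R^{D+1}$ by placing $\frac12\max(\mu_+,\mu_-)$ at height $0$ and $\frac12\min(\mu_+,\mu_-)$ at height $1$.
It is concentrated on
\[
Z'=\big((Z_+\cup Z_-)\times\{0\}\big)\cup\big((Z_+\cap Z_-)\times\{1\}\big),
\]
and its mean is $(\bar\mu,h)$ with $h=\frac12(1-d_{TV}(\mu_+,\mu_-))\ge\frac13$.
Sorting a pair of numbers is a contraction in $\ell_1$, so $d_{TV}(\mu',\mu'+(6w_i,0))\le1/3$.
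By induction there is $y=\bar\mu+\sum_{i<n}\chi_iw_i$ with $(y,h)\in\conv Z'$.

Write $(y,h)$ as a convex combination of points of $Z'$.
Those at height $0$ have total weight $1-h$, and each is carried into $Z$ by at least one of the shifts $\pm3w_n$.
Those at height $1$ are carried into $Z$ by both.
Hence there is $s$ with $|s|\le3(1-h)\le2$ such that $y+(s+t)w_n\in\conv Z$ for all $|t|\le3h$.
As $3h\ge1$, we can choose $t$ with $s+t\in\{-1,+1\}$.
\end{proof}

\begin{theorem}\label{thm:fast}
Let $K$ be a wave kernel of order $\beta>\beta_d$. Then $\disc(n)=O(1)$.
\end{theorem}

\begin{proof}
Choose $R_0\ge n^{1/\beta}$, so that the remainder in \eqref{eq:tail} contributes $O(1)$.
For each scale $R\le R_0$, tile $\R^d$ by cubes of side $R$.
For each such cube $T$ that meets $P$, let $H_T$ be the span of $\{v_R(p):p\in P\cap T\}$, with the seminorm
\[
\|y\|_T=\sup\{|\ip{u_R(x)}{y}|:\mathrm{dist}(x,T)\le2R\}.
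\]
By Lemma~\ref{lem:factor} and Dudley's entropy bound, a standard Gaussian $g\in H_T$ has $\E\|g\|_T\le E_R:=CR^{\beta_d-\beta}\sqrt{\log2R}$.
Let $\delta_R=c/\log^2(2R)$, with $c$ so small that $\sum_R\delta_R\le1/12$.
By Markov's inequality, the symmetric convex set $Z_T=\{\|y\|_T\le E_R/\delta_R\}$ has Gaussian measure at least $1-\delta_R$.
Let $\mu_T$ be the Gaussian conditioned on $Z_T$.
It is within $\delta_R$ of the Gaussian in total variation, so a shift of length $\delta_R$ changes it by at most $3\delta_R$.

Let $\mu$ be the product of all the $\mu_T$ and the uniform measure on $[-36,36]$. Its mean is zero.
For $p\in P$, let $w_p$ have component $\delta_Rv_R(p)/6$ in each cube containing $p$, component $0$ in the other cubes, and last component $1$.
Since $p$ lies in one cube per scale,
\[
d_{TV}(\mu,\mu+6w_p)\le\sum_R3\delta_R+\frac1{12}\le\frac13 .
\]
Lemma~\ref{lem:shift} gives a coloring with $|\sum_p\chi(p)|\le36$ and $\|\sum_{p\in P\cap T}\chi(p)v_R(p)\|_T\le6E_R/\delta_R^2$ for every $T$.
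A query $x$ is within distance $2R$ of only $O(1)$ cubes of side $R$, and the other cubes contribute nothing at that scale. Therefore
\[
\Big|\sum_{p}\chi(p)K(x,p)\Big|\le O(1)+C\sum_RR^{\beta_d-\beta}\log^{9/2}(2R)=O(1).\qedhere
\]
\end{proof}

The constants so far depend on $d$. For a bound that does not, we use two facts about Gaussian measure on $\R^n$.
\begin{itemize}
\item The measure of an intersection of symmetric convex sets is at least the product of their measures~\cite{Roy14}.
\item There are absolute constants $c_0,C_0$ with the following property. If a symmetric convex set $Z$ has measure at least $e^{-c_0n}$, then $C_0Z$ contains a vector in $\{-1,0,1\}^n$ with at least $c_0n$ nonzero entries~\cite{Glu89,Gia97}.
\end{itemize}

\begin{theorem}\label{thm:free}
Let $K$ be a wave kernel of order $\beta$, and let $b=\min\{1,\beta\}$.
Then $\disc(n)=O(n^{1-b/2})$, with a constant independent of $d$.
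\end{theorem}

\begin{proof}
Let $V_j$ be the closed Voronoi cell of $p_j$ in $P=\{p_1,\dots,p_n\}$.
For $y\in\R^n$ put $\|y\|_{(j)}=\sup_{x\in V_j}|\sum_iy_iK(x,p_i)|$.
We claim that a standard Gaussian $g$ has $\E\|g\|_{(j)}\le Cn^{1-b/2}$.

Translate so that $p_j=0$. Let $\hat p_i=p_i/\|p_i\|$, or $0$ if $p_i=0$.
Every $x\in V_j$ has $\|x-p_i\|\ge\max\{\|x\|,\|p_i\|/2\}$.
Dividing the difference of squared distances by the sum of distances gives, for $x,x'\in V_j$,
\[
\big|\,\|x-p_i\|-\|x'-p_i\|\,\big|\le\big|\,\|x\|-\|x'\|\,\big|+2|\ip{x-x'}{\hat p_i}|.
\]
For $R=1,2,4,\dots$, let $Y_R$ be the supremum of $|\sum_ig_iK(x,p_i)|$ over those $x\in V_j$ with $R\le1+\|x\|<2R$, or $0$ if there are none.
At all distances that occur here, $|f|+|f'|\le CR^{-b}$.
So the increments of this Gaussian process are dominated by those of
\[
x\mapsto CR^{-b}\Big(g_0\sqrt n\,\|x\|+\Big\langle x,\sum_ig_i\hat p_i\Big\rangle\Big),
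\]
where $g_0$ is one more independent Gaussian.
The Sudakov--Fernique inequality gives $\E Y_R\le CR^{1-b}\sqrt n$.
Trivially also $\E Y_R\le CnR^{-b}$, and the smaller of the two bounds is at most $Cn^{1-b/2}$.
Moreover $Y_R$ is a $C\sqrt nR^{-b}$-Lipschitz function of $g$, so its standard deviation is at most $C\sqrt nR^{-b}$.
The claim follows from
\[
\E\sup_RY_R\le\sup_R\E Y_R+\sum_R\E|Y_R-\E Y_R|\le Cn^{1-b/2}+C\sqrt n .
\]

For a large constant $C'$, each of the $n+1$ sets $\{\|y\|_{(j)}\le C'n^{1-b/2}\}$ and $\{|\sum_iy_i|\le C'\sqrt n\}$ has Gaussian measure at least $e^{-c_0/2}$.
By the two facts above, we can color at least $c_0n$ of the points with discrepancy $O(n^{1-b/2})$.
Repeat on the uncolored points, with their own Voronoi cells. The bounds form a geometric series.
\end{proof}

Halving converts the three theorems into coresets.

\begin{corollary}\label{cor:upper}
Let $K$ be a wave kernel of order $\beta$.
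Then $N_K(d,\eps)=O(M_\eps)$ under the hypothesis of Theorem~\ref{thm:slow}, and $N_K(d,\eps)=O(1/\eps)$ if $\beta>\beta_d$.
In all cases $N_K(d,\eps)=O(\eps^{-2/\min\{1,\beta\}})$, with a constant independent of $d$.
\end{corollary}

\paragraph{Implementation.}
For fixed $d$ and $f$, the matrix in Theorem~\ref{thm:slow} has polynomial size.
A semidefinite program finds its factorization, and the Gram--Schmidt walk~\cite{BDGL18} finds the coloring.
So the coresets of size $O(M_\eps)$ can be built in randomized polynomial time.
For the other two bounds we claim only existence.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for Wave Kernel Coresets}\label{sec:lower}

We will place $n=R^{d-1}$ random sites in a shell around the ball of radius $R$, and query inside that ball.
The weight vectors whose kernel sum is small at every query form a convex body.
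We show that this body is thinner, by a factor $\sqrt{\log n}$, than a mean-square calculation suggests.
It is then too thin for every input on the sites to be close to a sparse one.

The first two lemmas do not involve kernels. They use the following setting.
\begin{itemize}
\item $v$ is a bounded random vector in $\R^n$, and $v'$ is an independent copy. For $0<\delta<1$, we call $v$ \emph{$\delta$-incoherent} if $\E|\ip v{v'}|^3\le\delta^2/n$.
\item $H\subset\R^n$ is a subspace, and $B=\{y\in H:|\ip vy|\le1\text{ for every value of }v\}$.
\item $X$ is a standard Gaussian vector in $H$ conditioned to lie in $B$, independent of $v$.
\end{itemize}
The idea is that incoherence forces most marginals $\ip vX$ to behave like Gaussians far into their tails.
As they are bounded by $1$, their variance must be small.

\begin{lemma}\label{lem:variance}
If $v$ is $\delta$-incoherent, then $\E\ip vX^2\le4/\ln(1/\delta)$.
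\end{lemma}

\begin{proof}
A standard Gaussian conditioned on a convex set satisfies the Poincar\'e inequality $\mathrm{Var}\,h(X)\le\E\|\nabla h(X)\|^2$~\cite{BL76}.
We may take the gradient in $\R^n$, since projecting it to $H$ only shortens it.
As $X$ is symmetric, it follows that $\E\|X\|^2\le n$.

Let $\lambda=\frac12\ln(1/\delta)$. For each value of $v$ put
\[
\sigma_v^2=\E_X\ip vX^2,\qquad \phi_v=\E_X\cosh(\lambda\ip vX)\ge1,
\]
and let $\iota_v$ be the indicator of $\lambda\sigma_v^2>1$.
Consider the following vector field and its average Jacobian:
\[
W(y)=\E_v\big[\iota_v\sinh(\lambda\ip vy)\,v\big],\qquad
A=\E_X\,DW(X)=\lambda\,\E_v\big[\iota_v\phi_v\,vv^T\big].
\]
Both $W(X)-AX$ and $DW(X)-A$ have mean zero, the first by symmetry.
Applying the Poincar\'e inequality to each entry, twice, gives
\[
\E\|W(X)-AX\|^2\le\E\|DW(X)-A\|_F^2\le\E\|D^2W(X)\|_F^2,
\]
where $\|\cdot\|_F^2$ is the sum of the squared entries.
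Now $D^2W(y)=\lambda^2\E_v[\iota_v\sinh(\lambda\ip vy)\,v^{\otimes3}]$, and $\ip{v^{\otimes3}}{v'^{\otimes3}}=\ip v{v'}^3$.
So for $y\in B$ we have $\|D^2W(y)\|_F^2\le\lambda^4e^{2\lambda}\delta^2/n$.
By Cauchy--Schwarz,
\[
\E\ip X{AX-W(X)}\le\lambda^2e^{\lambda}\delta=\lambda^2e^{-\lambda}\le1 .
\]
On the other hand, $t\sinh(\lambda t)\le\cosh(\lambda t)$ for $|t|\le1$. Hence
\begin{align*}
\E\ip X{AX-W(X)}
&=\E_v\Big[\iota_v\Big(\lambda\sigma_v^2\phi_v-\E_X\big[\ip vX\sinh(\lambda\ip vX)\big]\Big)\Big]\\
&\ge\E_v\big[\iota_v(\lambda\sigma_v^2-1)\phi_v\big]\ \ge\ \E_v\big[\lambda\sigma_v^2-1\big].
\end{align*}
Together these give $\E_v\sigma_v^2\le2/\lambda$.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose $v$ is $\delta$-incoherent and, for some $\kappa>0$, $\E\ip vy^2\ge\kappa\|y\|^2/n$ for all $y\in H$.
Then $B$ is covered by at most $2\cdot3^ne^{n/(2\kappa)}$ Euclidean balls of radius $\rho=\sqrt{8n/(\kappa\ln(1/\delta))}$.
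\end{lemma}

\begin{proof}
Lemma~\ref{lem:variance} gives $\E\|X\|^2\le\rho^2/2$.
So $B'=\{y\in B:\|y\|\le\rho\}$ holds at least half of the Gaussian measure of $B$.
Every $y\in B$ has $\|y\|^2\le n/\kappa$, so the Gaussian density varies on $B$ by a factor of at most $e^{n/(2\kappa)}$.
Thus $\vol B\le2e^{n/(2\kappa)}\vol B'$, with volumes taken in $H$.
Take a maximal family of disjoint translates of $\frac12B'$ centered in $B$.
They lie in $\frac32B$, so there are at most $3^n\vol B/\vol B'$ of them.
By maximality, the corresponding translates of $B'$ cover $B$.
\end{proof}

We now check these hypotheses for a wave kernel of order $\beta$ in dimension $d\ge2$.
Fix a smooth probability density $w$ supported in $\{3\le\|y\|\le4\}$.
Let $p=Ry$ with $y$ drawn from $w$, and for $\|x\|,\|x'\|\le R$ define
\[
\Phi(x,x')=R^{2\beta}\,\E_p\big[K(x,p)K(x',p)\big].
\]

\begin{lemma}\label{lem:corr}
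For large $R$, we have $|\Phi(x,x')|\le C(1+\|x-x'\|)^{-(d-1)/2}$ and $\Phi(x,x)\ge c$.
\end{lemma}

\begin{proof}
Write $x=R(z+\ell e)$ and $x'=R(z-\ell e)$, with $e$ a unit vector and $0\le\ell\le1$.
We parametrize $y$ by the ellipsoids with foci $z\pm\ell e$.
For $t>\ell$, a unit vector $\theta$ and $\theta_1=\ip\theta e$, let
\[
y=z+t\theta_1e+\sqrt{t^2-\ell^2}\,(\theta-\theta_1e),\qquad
dy=(t^2-\ell^2)^{(d-3)/2}(t^2-\ell^2\theta_1^2)\,dt\,d\theta .
\]
Then $\|x-p\|=R(t-\ell\theta_1)$ and $\|x'-p\|=R(t+\ell\theta_1)$.
The sum of these distances is $2Rt$, and their difference is $\ip{x-x'}\theta$.
On the support of $w$ both distances lie in $[2R,5R]$, so $2\le t\le5$.
By \eqref{eq:wave} and the identity $\re\zeta\,\re\zeta'=\frac12\re(\zeta\zeta'+\bar\zeta\zeta')$,
\[
\Phi(x,x')=\re\iint b_1(t,\theta)\,e^{2iRt}\,dt\,d\theta+\re\iint b_2(t,\theta)\,e^{i\ip{x-x'}\theta}\,dt\,d\theta .
\]
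Here $b_1,b_2$ are smooth and supported in $2\le t\le5$, and their derivatives of each order are bounded uniformly in $R,x,x'$.

Integration by parts in $t$ shows that the first term is $O(R^{-d})$.
For each $t$, the second is the Fourier transform of a smooth density on the sphere, evaluated at $x'-x$.
It is therefore $O((1+\|x-x'\|)^{-(d-1)/2})$~\cite[Chapter~VIII]{Ste93}.
When $x=x'$, the second term equals $\frac12R^{2\beta}\,\E_p|a(\|x-p\|)|^2\ge c$.
\end{proof}

Given sites $p_1,\dots,p_m$, let
\[
\mathcal B(\eta)=\Big\{y\in\R^m:\Big|\sum_iy_iK(x,p_i)\Big|\le\eta\text{ whenever }\|x\|\le R\Big\}.
\]

\begin{lemma}\label{lem:sites}
Let $n$ be large, $R=n^{1/(d-1)}$, and $\eta_n=c_1n^\tau\sqrt{\log n}$ for a small constant $c_1>0$.
There are $m$ sites, with $cn\le m\le n$, such that $[0,1]^m$ cannot be covered by $2^m$ sets of the form $L+\mathcal B(\eta_n)$, where $L$ is an affine subspace of dimension at most $m/2$.
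\end{lemma}

\begin{proof}
Draw $p_1,\dots,p_n$ independently from the distribution of $p$ above.
Let $v(x)=n^{-1/2}R^\beta(K(x,p_i))_{i\le n}$, and let $v=v(x)$ for $x$ uniform in the ball of radius $R$.

For fixed $x,x'$, the inner product $\ip{v(x)}{v(x')}$ is an average of $n$ independent bounded variables with mean $\Phi(x,x')$.
So for $j=2,3$ its $j$th absolute moment is at most $C(|\Phi(x,x')|^j+n^{-j/2})$.
By Lemma~\ref{lem:corr},
\[
\E_{x,x'}|\Phi(x,x')|^j\le CR^{-d}\int_0^{2R}(1+r)^{(d-1)(1-j/2)}\,dr\le
\begin{cases}C/n,&j=2,\\ C/(n\sqrt R),&j=3.\end{cases}
\]
Also $\E_x\|v(x)\|^2$ is an average of $n$ independent bounded variables with mean at least $c$.
Since $R\le n$, the inequalities of Markov and Chebyshev let us fix the sites so that
\[
\E\|v\|^2\ge c,\qquad \E\ip v{v'}^2\le C/n,\qquad \E|\ip v{v'}|^3\le C/(n\sqrt R).
\]
In particular $v$ is $\delta$-incoherent with $\ln(1/\delta)\ge c\log n$.

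The matrix $G=n\,\E\,vv^T$ has $\tr G\ge cn$ and $\tr G^2\le Cn$.
Its eigenvalues above $2C/c$ sum to at most $cn/2$.
Setting them to zero leaves a matrix $0\preceq G'\preceq G$ with $\|G'\|=O(1)$ and $\tr G'=\Omega(n)$.
By the restricted invertibility theorem~\cite{BT87,SS12}, any nonzero positive semidefinite $n\times n$ matrix $G'$ has a principal submatrix of order $\lfloor\tr G'/(4\|G'\|)\rfloor$ with least eigenvalue at least $\tr G'/(4n)$.
We keep the $m=\Omega(n)$ sites that index this submatrix, and let $H=\R^m$ be their coordinate subspace.
We do not alter $v$, so Lemma~\ref{lem:cover} applies with constant $\kappa$.
Since $\mathcal B(\eta_n)=\eta_nR^\beta n^{-1/2}B=c_1\sqrt{\log n}\,B$, this set is covered by $e^{Cm}$ balls of radius $Cc_1\sqrt m$.

We may enlarge each $L$ to dimension $\lfloor m/2\rfloor$.
Consider the sum of $L$ and one of these balls, intersected with the cube.
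It lies in the product of a ball of radius $\sqrt m$ parallel to $L$ and a ball of radius $Cc_1\sqrt m$ orthogonal to $L$.
A $j$-dimensional ball of radius $r$ has volume at most $(2\pi e/j)^{j/2}r^j$, so this product has volume at most $C^mc_1^{\lceil m/2\rceil}$.
Hence $2^m$ sets $L+\mathcal B(\eta_n)$ cover volume at most $2^me^{Cm}C^mc_1^{\lceil m/2\rceil}$ of the cube.
This is less than $1$ when $c_1$ is small.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $K$ be a wave kernel of order $\beta\le\beta_d$.
There are $m=\Omega(M_\eps)$ sites in $\R^d$ and a radius $R=(1/\eps)^{O(1)}$ such that the following hold.
\begin{enumerate}
\item[(i)] For some multiset $P$ on the sites, every $z\in\R^m$ with $\|\kde_P-\sum_iz_iK(\cdot,p_i)\|_\infty\le\eps$ has more than $m/2$ nonzero entries.
\item[(ii)] Let $\mathcal F$ be a family of functions. If for every multiset $P$ on the sites some member of $\mathcal F$ is within $\eps$ of $\kde_P$ on $\{\|x\|\le R\}$, then $|\mathcal F|>2^m$.
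\end{enumerate}
\end{theorem}

\begin{proof}
Take $n=\lfloor c_2M_\eps\rfloor$, with the constant $c_2$ so small that $4\eps n\le\eta_n$, and use the sites of Lemma~\ref{lem:sites}.
For nonzero $y\in[0,1]^m$ put $\bar y=y/\|y\|_1$.
By rational approximation, choose a multiset $P_y$ on the sites whose estimate is uniformly within $\eps$ of $\sum_i\bar y_iK(\cdot,p_i)$.

If (i) fails, then for each $y$ there is a vector $z$ with at most $m/2$ nonzero entries and $\bar y-z\in\mathcal B(2\eps)$.
Multiplying by $\|y\|_1\le n$ puts $y$ in $L+\mathcal B(\eta_n)$, for a coordinate subspace $L$ of dimension at most $m/2$.
There are at most $2^m$ such subspaces, which contradicts Lemma~\ref{lem:sites}.

If $P_y$ and $P_{y'}$ are served by the same member of $\mathcal F$, then $\bar y-\bar y'\in\mathcal B(4\eps)$, and so $y\in\R\bar y'+\mathcal B(\eta_n)$.
Thus the cube is covered by $|\mathcal F|$ sets $L+\mathcal B(\eta_n)$ in which $L$ is a line. Lemma~\ref{lem:sites} now gives (ii).
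\end{proof}

For unweighted coresets the repeated points in (i) are harmless, since an arbitrarily small perturbation separates them.
Part (ii) shows that no other kind of summary achieves a better exponent.

\begin{corollary}\label{cor:lower}
Let $K$ be a wave kernel of order $\beta\le\beta_d$. Then $N_K(d,\eps)=\Omega(M_\eps)$.
In the worst case, an encoding that determines $\kde_P$ up to uniform error $\eps$ needs $\Omega(M_\eps)$ bits, and a coreset whose points may be placed anywhere in $\R^d$ needs $\Omega(M_\eps/\log(1/\eps))$ points.
\end{corollary}

\begin{proof}
Only the last claim is not immediate. Use Theorem~\ref{thm:lower}(ii) with error $2\eps$.
In a coreset of at most $k$ points, drop the terms of points with norm above $R+C\eps^{-1/\beta}$, and round the other points to a grid of spacing $c\eps$.
On the ball this changes the estimate by at most $\eps$, and it leaves only $(1/\eps)^{O(k)}$ possible functions.
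\end{proof}

Finally we match Theorem~\ref{thm:free}. We use a simplex, as in~\cite{PT20}, but inflate it until a query can choose the phase of the kernel at each vertex separately.

\begin{theorem}\label{thm:highdim}
Let $K$ be a wave kernel of order $\beta$, and let $b=\min\{1,\beta\}$.
If $d\ge\eps^{-2/b}$, then $N_K(d,\eps)=\Omega(\eps^{-2/b})$, with a constant independent of $d$.
\end{theorem}

\begin{proof}
For $\beta\ge1$ this is the lower bound of~\cite{PT20}, so let $\beta<1$.
Take $n<d$ large, $R=20\sqrt n$ and $P=\{Re_1,\dots,Re_n\}$.
On the interval $I=[\sqrt2R,\sqrt2R+7]$ we have $f(r)=\re(a(\sqrt2R)e^{ir})+O(R^{-\beta-1})$.
So there are $r_0,r_1\in I$ with $f(r_0)=0$ and $f(r_1)\ge cR^{-\beta}$.

A query with $\|x\|=R$ has $\|x-Re_i\|^2=2R^2-2Rx_i$.
Any distance in $I$ is obtained with $|x_i|\le20$, and the coordinate $x_{n+1}$ can then bring the norm up to $R$.
Given $Q\subset P$ with $|Q|\le n/2$, choose $x$ at distance $r_0$ from all points of $Q$ and $r_1$ from the others.
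Then $\kde_Q(x)=0$ while $\kde_P(x)\ge cn^{-\beta/2}$.
This exceeds $\eps$ when $n$ is a small constant times $\eps^{-2/\beta}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications to Specific Wave Kernels}

We now combine Corollaries~\ref{cor:upper} and~\ref{cor:lower} with Theorem~\ref{thm:highdim} and the standard $\Omega(1/\eps)$ bound.
All statements hold for every bandwidth, with the same constants.

\paragraph{Sinc kernel.}
Here $\beta=1$. This exceeds $\beta_d$ for $d\le2$, and it equals $\beta_d$ for $d=3$, where the kernel is still positive definite.

\begin{corollary}
For the sinc kernel, $N_K(d,\eps)=\Theta(1/\eps)$ when $d\le2$, and
\[
N_K(d,\eps)=\Theta\Big(\big(\sqrt{\log(1/\eps)}/\eps\big)^{2(d-1)/(d+1)}\Big)
\]
for each fixed $d\ge3$. Moreover $\sup_dN_K(d,\eps)=\Theta(1/\eps^2)$.
\end{corollary}

\paragraph{Bessel kernels.}
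In this family we can fix the dimension and vary the decay instead.

\begin{corollary}
Fix $d\ge2$, and let $K$ be the Bessel kernel with parameter $\nu>-1/2$. Then
\[
N_K(d,\eps)=
\begin{cases}
\Theta(1/\eps),&\nu>d/2-1,\\[2pt]
\Theta\Big(\big(\sqrt{\log(1/\eps)}/\eps\big)^{2(d-1)/(d+2\nu)}\Big),&\nu\le d/2-1.
\end{cases}
\]
In particular, coresets of size $(1/\eps)^{1+o(1)}$ exist if and only if $K$ is positive definite on $\R^d$.
\end{corollary}

The kernel with $\nu=d/2-1$ satisfies all the hypotheses of Phillips and Tai.
So in every fixed dimension $d\ge2$ their upper bound is attained, and its conjectured improvement cannot hold for their whole class.
This does not bear on the Gaussian case of the conjecture.

The kernel $J_0(\|x-p\|)$, which has order $1/2$, shows how much can be lost along with positive definiteness.
Its coresets have size $\Theta(1/\eps)$ on the line, $\Theta(\sqrt{\log(1/\eps)}/\eps)$ in the plane, and $\Theta(\eps^{-4/3}\log^{2/3}(1/\eps))$ in $\R^3$.
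In unrestricted dimension they have size $\Theta(1/\eps^4)$, whereas $O(1/\eps^2)$ points suffice for every normalized positive definite kernel.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We determined the coreset size of the sinc and Bessel kernels up to constant factors, in each fixed dimension and in the worst case over all dimensions.
For these kernels, positive definiteness is exactly the condition for near-linear size.
The $\sqrt{\log}$ factor is necessary at that threshold and everywhere beyond it.

Three questions remain.
We have not tracked the dependence on $d$ between constant dimension and $d=1/\eps^2$.
For coresets whose points may be placed anywhere, our bounds differ by a logarithmic factor.
Finally, consider a wave kernel of order exactly $\beta_d$ that is not positive definite, such as $\cos r/\sqrt{1+r^2}$ in $\R^3$.
Summing over the scales in Theorem~\ref{thm:slow} gives size $O(\log^{3/2}(1/\eps)/\eps)$, against our lower bound of $\Omega(\log^{1/2}(1/\eps)/\eps)$.
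It would be interesting to know whether such a shift of phase changes the power of the logarithm.

\end{document}
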